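\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\y}{\mathbf y}
\newcommand{\LL}{\mathcal L}

\title{\bf The Shortest Cold Start for Nonasymptotic Validity of a Jackknife Confidence Sequence for U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Hu and Li showed that a two-sided jackknife confidence sequence for a nondegenerate degree-two U-statistic has coverage at least $1-\alpha$ in the limit where the first monitoring time $m$ tends to infinity. We determine how far this guarantee can be improved for their Gaussian-mixture boundary, which has no slack in the limit. Under their fourth-moment assumption, the probability of ever missing the parameter is at most $\alpha-c/\sqrt m+C\Gamma/m$, where $\Gamma$ is an explicit moment ratio. The unmodified procedure is therefore a nonasymptotic confidence sequence once $m$ exceeds a constant multiple of $\Gamma^2$. No density or nonlattice condition is needed. The Gini mean difference of a slightly biased coin shows that both terms have the right order. When the two standardized Hoeffding components are bounded by $K_1\ge2$ and $K_2$, the worst-case cold start of this procedure is of order $K_1^2+K_2^4$, although order $K_1^2+K_2^2$ suffices for approximate validity. The constants depend only on $\alpha$ and are not explicit.
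\end{abstract}

\section{Introduction}

Inference for a nondegenerate U-statistic usually combines Hoeffding's decomposition \cite{Hoe}, a normal approximation and a jackknife estimate of the variance. The resulting interval is correct only in the limit, and it may undercover at every sample size. This happens even for the mean of normal data, where it lies strictly inside Student's interval.

Asymptotic confidence sequences carry the same recipe over to continuous monitoring \cite{WS,BKL,GK}. A Brownian boundary replaces the normal quantile, and monitoring begins after a cold start of $m$ observations. Cai, Hu and Li \cite{CHL} developed this approach for degree-two U-statistics. Their Theorem~3 gives time-uniform coverage at least $1-\alpha$ as $m\to\infty$. In their simulations the Gaussian-mixture boundary gives the narrower intervals, but it undercovers slightly for the sample variance at $m=400$. They list finite-sample cold starts and local degeneracy among their open problems.

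We ask whether some finite cold start removes the undercoverage altogether, and how long it must be. A convergence rate cannot answer this question. Brownian motion crosses the mixture boundary with probability exactly $\alpha$ \cite{RS}, so one needs the sign of the approximation error. Skewness, studentization, the second Hoeffding component and the discreteness of time all act at the same order $m^{-1/2}$.

Earlier work treats these effects in other settings. At a fixed sample size, studentized U-statistics have Edgeworth expansions \cite{Hel} and optimal Berry--Esseen bounds \cite{JLWZ}, and the leading Edgeworth term cancels in two-sided intervals \cite{Hall}. For unstudentized sums on a finite horizon, Nagaev \cite{Nag} bounded the absolute error in crossing probabilities. The role of the overshoot is the subject of corrected diffusion approximations and nonlinear renewal theory \cite{Sie,Woo}, and Gobet and Menozzi \cite{GM} used it to bound the error of discretely monitored diffusions from below. In the recent anytime-valid literature, coverage has been made uniform over classes of distributions \cite{WKR}, and degenerate U-statistics have been treated by reweighting \cite{LCH} and by a bootstrap with explicit error rates \cite{LFPW}. These guarantees allow undercoverage at every finite $m$.

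We show that the error eventually has the favourable sign. Over the whole infinite horizon, the first three effects together cost only $O(1/m)$, while discreteness gains at least a constant multiple of $m^{-1/2}$ (Theorem~\ref{thm:upper}). We are not aware of an earlier result of this kind under moment conditions alone, even for the studentized mean. We then give an example in which the procedure undercovers long after the normal approximation has become accurate (Theorem~\ref{thm:lower}). Together the two results determine the worst-case cold start up to constants (Theorem~\ref{thm:minimax}). The proof builds on the two classical ideas above, cancellation by parity and gain from overshoot. Its new parts are a corrected mixture martingale for the jackknife statistic and an overshoot bound that is uniform over all laws, including lattice laws.

Section~\ref{sec:prelim} describes the procedure, Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} applies them to the kernels considered in \cite{CHL}. Section~\ref{sec:concl} lists limitations. All proofs are in the appendix.

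\section{Preliminaries}\label{sec:prelim}

\textbf{The confidence sequence.} Let $X_1,X_2,\dots$ be i.i.d., and let $h$ be a symmetric kernel with $\theta=\E h(X_1,X_2)$. Write $h_1(x)=\E h(x,X_2)-\theta$ and $h_2(x,y)=h(x,y)-\theta-h_1(x)-h_1(y)$. Throughout we assume, as in \cite[Theorem~3]{CHL}, that
\begin{equation}\label{ass}
\E h^4(X_1,X_2)<\infty,\qquad \sigma^2:=\E h_1^2(X_1)>0 .
\end{equation}
The U-statistic and the jackknife variance estimator are
\[
U_n=\binom n2^{-1}\sum_{i<j\le n}h(X_i,X_j),\qquad
\widehat\sigma_n^2=\frac1n\sum_{i=1}^n\Big\{\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)\Big\}^2-U_n^2 .
\]
Fix $\alpha\in(0,1)$ and let $a>0$ solve $2\{1-\Phi(a)+a\phi(a)\}=\alpha$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Put $b(s)=\sqrt{a^2+s}$ and $s_n=\log(n/m)$. For a standard Brownian motion $W$, Robbins and Siegmund \cite{RS} proved that
\begin{equation}\label{RS}
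\PP\{\exists t\ge1:|W(t)|>\sqrt t\,b(\log t)\}=\alpha .
\end{equation}
The procedure AsympCS-GM of \cite{CHL} reports $[U_n\pm2\widehat\sigma_nb(s_n)/\sqrt n]$ at each $n\ge m$. Its miscoverage probability is
\[
p_m=\PP\big\{\exists n\ge m:\ \sqrt n\,|U_n-\theta|>2\widehat\sigma_nb(s_n)\big\}.
\]

\begin{definition}[Required cold start]
The required cold start $m_0$ is the least integer $m\ge2$ such that $p_{m'}\le\alpha$ for every $m'\ge m$. It is infinite if there is no such integer.
\end{definition}

\noindent\textbf{Moment ratios.} Let $g=h_1/\sigma$ and $k=h_2/\sigma$, and define
\[
\beta=\E g^4,\qquad \Gamma=\beta+\|k\|_4^2,\qquad \kappa=\max_{z>0}z^2\,\E(|g|-z)_+ .
\]
The ratio $\Gamma$ is large when $h_1$ has heavy tails or when the kernel is nearly degenerate. The quantity $\kappa$ is a weak third moment. If $z_*$ is a maximizer, then
\begin{equation}\label{kappa}
\kappa\ge1/16,\qquad 4\kappa\le z_*\le\beta/\kappa .
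\end{equation}
Indeed, $1/2=\int_0^\infty\E(|g|-z)_+\,dz\le\int_0^\infty\min(1,\kappa z^{-2})\,dz=2\sqrt\kappa$, and $(|g|-z)_+\le\min\{g^2/(4z),g^4/z^3\}$.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. The constants implied by $\asymp$ also depend only on $\alpha$.

\section{Main results}\label{sec:main}

\textbf{Upper bound.} The first theorem replaces the limit in \cite[Theorem~3]{CHL} by an inequality for each $m$.

\begin{theorem}\label{thm:upper}
Under \eqref{ass}, for every $m\ge2$,
\begin{equation}\label{upper}
p_m\le\alpha-\frac{c\,\kappa}{\sqrt m}+\frac{C\,\Gamma}{m}.
\end{equation}
In particular $m_0$ is finite, and $m_0\le C(\Gamma/\kappa)^2$.
\end{theorem}

The bound involves two thresholds. Miscoverage is at most $\alpha+\epsilon$ as soon as $m\ge C\Gamma/\epsilon$. To bring it below $\alpha$, the bound asks for $m$ of order $(\Gamma/\kappa)^2$, which can be as large as $\Gamma^2$.

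\medskip\noindent\textbf{Lower bound.} The second threshold is needed.

\begin{theorem}\label{thm:lower}
Let $h(x,y)=|x-y|$, and let $X_1$ be Bernoulli with success probability $(1+\vartheta)/2$, where $0<\vartheta\le1/2$. Then $\kappa\asymp1$ and $\Gamma\asymp\vartheta^{-2}$, and for every $m\ge C\Gamma$,
\[
p_m\ge\alpha-\frac{C}{\sqrt m}+\frac{c\,\Gamma}{m}.
\]
Consequently $p_m>\alpha$ whenever $C\Gamma\le m\le c\Gamma^2$.
\end{theorem}

Thus neither term in \eqref{upper} can be improved in order. In this example the second Hoeffding component translates the acceptance region by an amount of order $\sqrt{\Gamma/m}$. A translation has no first-order effect on the Gaussian measure of a symmetric convex set, and here it lowers that measure at second order.

\medskip\noindent\textbf{Worst-case cold start.} Combining the two theorems gives matching bounds without logarithmic factors.

\begin{theorem}\label{thm:minimax}
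Take suprema over kernels and laws satisfying \eqref{ass}.
\begin{enumerate}
\item[(i)] For $\Gamma_0\ge1$, $\ \sup\{m_0:\Gamma\le\Gamma_0\}\asymp\Gamma_0^2$.
\item[(ii)] For $K_1\ge2$ and $K_2\ge0$,
\[
\sup\{m_0:\|h_1\|_\infty\le K_1\sigma,\ \|h_2\|_\infty\le K_2\sigma\}\asymp K_1^2+K_2^4 .
\]
The same holds with $\|h_2\|_4$ in place of $\|h_2\|_\infty$.
\end{enumerate}
\end{theorem}

In the class of (ii), $\Gamma\le K_1^2+K_2^2$. For means, where $h_2=0$, nonasymptotic validity therefore arrives at the same scale as the guarantee of approximate validity. The fourth power is caused by the second-order part of the U-statistic.

\section{Examples}\label{sec:ex}

\paragraph{Sample mean.} For $h(x,y)=(x+y)/2$, the procedure is a studentized Robbins--Siegmund confidence sequence. It is nonasymptotically valid for all large $m$ under every nonconstant law with a finite fourth moment. For data in $[0,1]$, $m_0\le C/\mathrm{Var}(X_1)$.

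\paragraph{Sample variance and Gini mean difference.} In the nondegenerate case, Theorem~\ref{thm:upper} applies under eight and four moments of $X_1$, respectively. Hence the undercoverage reported in \cite{CHL} for Laplace and $t_{10}$ data disappears after a finite cold start. On $\{0,1\}$ the two kernels are proportional, so both have $m_0\asymp\vartheta^{-4}$ for the coin of Theorem~\ref{thm:lower}.

\paragraph{Spatial Kendall's tau and MMD.} Spatial Kendall's tau and the Gaussian-kernel maximum mean discrepancy (MMD) have bounded kernels, so $m_0\le C\sigma^{-4}$ whenever $\sigma>0$. For MMD this order is attained. Take the dependent pairs $(X_i,1-X_i)$, with $X_i$ as in Theorem~\ref{thm:lower}. The kernel is then a fixed multiple of $(2x-1)(2x'-1)$, which is an affine function of $|x-x'|$, and the squared MMD is $\theta\asymp\vartheta^2$. Approximate validity holds for $m\gg\theta^{-1}$, whereas $m_0\asymp\theta^{-2}$.

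\section{Concluding remarks}\label{sec:concl}

For the mixture boundary, the asymptotic guarantee of \cite{CHL} becomes a nonasymptotic one after a finite cold start, under the same assumptions. The worst-case length of that cold start grows as the fourth power of $\|h_2\|_4/\sigma$.

The results give orders of magnitude. They do not certify a particular $m$, since the constants are not explicit and $\Gamma$ is usually unknown. The lower bound concerns this procedure, and a modified procedure may need a shorter cold start. The proof uses the symmetry of two-sided intervals and does not cover one-sided intervals or exactly degenerate kernels.

\begin{thebibliography}{99}\small
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6:170--176, 1955.
\bibitem{BKL} A. Bibaut, N. Kallus and M. Lindon. Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411, 2022.
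\bibitem{CHL} L. Cai, Q. Hu and W. Li. Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692, 2026.
\bibitem{GK} F. Gnettner and C. Kirch. A new and flexible class of sharp asymptotic time-uniform confidence sequences. \emph{Statist. Probab. Lett.} 226:110462, 2025.
\bibitem{GM} E. Gobet and S. Menozzi. Exact approximation rate of killed hypoelliptic diffusions using the discrete Euler scheme. \emph{Stochastic Process. Appl.} 112:201--223, 2004.
\bibitem{Hall} P. Hall. \emph{The Bootstrap and Edgeworth Expansion}. Springer, 1992.
\bibitem{Hel} R. Helmers. On the Edgeworth expansion and the bootstrap approximation for a Studentized U-statistic. \emph{Ann. Statist.} 19:470--484, 1991.
\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.
\bibitem{JLWZ} B.-Y. Jing, Y. Liu, S. Wang and W. Zhou. Optimal normal approximation for symmetric statistics. arXiv:2610.02724, 2026.
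\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.
\bibitem{LCH} W. Li, L. Cai and Q. Hu. Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753, 2026.
\bibitem{LFPW} J. Liu, L. Feng, L. Peng and Z. Wang. Boot-AVT: asymptotically anytime-valid testing with degenerate U-statistics via bootstrap. arXiv:2610.28931, 2026.
\bibitem{Nag} S.~V. Nagaev. On the speed of convergence in a boundary problem, I. \emph{Theory Probab. Appl.} 15:163--186, 1970.
\bibitem{RS} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41:1410--1429, 1970.
\bibitem{Sie} D. Siegmund. Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11:701--719, 1979.
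\bibitem{WS} I. Waudby-Smith, D. Arbour, R. Sinha, E.~H. Kennedy and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52:2613--2640, 2024.
\bibitem{WKR} I. Waudby-Smith, E.~H. Kennedy and A. Ramdas. Distribution-uniform anytime-valid sequential inference. arXiv:2311.03343, 2023.
\bibitem{Woo} M. Woodroofe. \emph{Nonlinear Renewal Theory in Sequential Analysis}. SIAM, 1982.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:upper}}

Invertible affine changes of $h$ leave $p_m$ unchanged. We may therefore assume that $\theta=0$, $\sigma=1$ and
\begin{equation}\label{sign}
z_*^2\,\E(g-z_*)_+\ge\kappa/2 .
\end{equation}
By \eqref{kappa}, $\kappa^2\le\Gamma$. Hence \eqref{upper} is trivial for $m<20\Gamma$ when $C$ is large, and we assume $m\ge20\Gamma$.

Write $g_i=g(X_i)$, $k_{ij}=k(X_i,X_j)$, $S_n=\sum_{i\le n}g_i$ and $w_n=S_n/\sqrt n$. Let $\E_n$ be conditional expectation given $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and let $\Delta A_n=A_{n+1}-A_n$. The letter $Q$ denotes a bound of the form $C(1+s)^C$, with $s=s_n$ at time $n$. The variable $Z$ is standard normal.

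\subsection{Representation of the studentized statistic}

For a symmetric function $f$ of $j$ variables that is centered in each variable, let $M_n(f)=\sum_{i_1<\dots<i_j\le n}f(X_{i_1},\dots,X_{i_j})$. For $j=0$ this is a constant. We use two kinds of processes.
\begin{itemize}
\item A \emph{main coordinate} is $n^{-\gamma}M_n(f)$, where $j\le2$, $\gamma=(j+1)/2$, $\|f\|_2^2\le C\Gamma$, and $f$ is orthogonal to $g$ in each variable.
\item A \emph{remainder coordinate} is a sum of at most $C$ terms $c(n)M_n(f)$ with $j\le3$, $\|f\|_2\le C\Gamma$ and $|c(n)|+n|\Delta c(n)|\le Cn^{-1-j/2}$. We assign it the exponent $\gamma=1$.
\end{itemize}

\begin{lemma}\label{lem:rep}
There is a process $\y_n=(y_0,\dots,y_9)$ such that, with $w=w_n$,
\[
\tfrac12\sqrt n\,U_n=w+y_1(w^2-1)+y_4w+y_6+y_7,\qquad
\widehat\sigma_n^2=1+y_2w+y_5+y_8-(y_3w+y_9)^2 .
\]
Here $y_0=\E g^3/\sqrt n$ and $y_1,y_2,y_3$ are deterministic main coordinates, $y_4,y_5,y_6$ are main coordinates with $j\ge1$, and $y_7,y_8,y_9$ are remainder coordinates.
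\end{lemma}

\begin{proof}
Let $q(x)=\E\{k(x,X_2)g_2\}$, so that $\|q\|_4\le\|k\|_4$. Write $q=\lambda g+\ell$ with $\ell\perp g$. Then $k=\lambda g\otimes g+g\otimes\ell+\ell\otimes g+k'$, where $k'$ is centered and orthogonal to $g$ in each variable. Hence
\[
M_n(k)=\tfrac\lambda2(S_n^2-n)+S_nM_n(\ell)+M_n(k')-M_n\big(\tfrac\lambda2(g^2-1)+g\ell\big).
\]
The last kernel has $L^2$ norm at most $C\Gamma$ by H\"older's inequality. Since $\frac12\sqrt nU_n=w+M_n(k)/\{\sqrt n(n-1)\}$, the first formula holds with $y_1=\lambda/(2\sqrt n)$, $y_4=M_n(\ell)/n$ and $y_6=M_n(k')/n^{3/2}$.

Let $c_n=(n-2)/(n-1)$, and let $\mathbb U$ denote the average over distinct indices. The estimator $\widehat\sigma_n^2$ is the empirical variance of the numbers $c_ng_i+(n-1)^{-1}\sum_{j\ne i}k_{ij}$. Thus
\[
\widehat\sigma_n^2=c_n^2\mathbb U[g_1^2]+2c_n\mathbb U[g_1k_{12}]+\frac{\mathbb U[k_{12}^2]}{n-1}+c_n\mathbb U[k_{12}k_{13}]-\Big(\frac{c_nS_n}n+\mathbb U[k_{12}]\Big)^2 .
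\]
Apply Hoeffding's decomposition to the first four averages. Their kernels have $L^2$ norm at most $\Gamma$, and $k_{12}k_{13}$ has no component of degree $0$ or $1$. Up to a remainder coordinate, these four terms therefore sum to $1+M_n(g^2-1+2q)/n$. Write $g^2-1+2q=\lambda'g+\ell'$ with $\ell'\perp g$, and take $y_2=\lambda'/\sqrt n$ and $y_5=M_n(\ell')/n$. Finally take $y_3=1/\sqrt n$ and $y_9=(c_n-1)S_n/n+\mathbb U[k_{12}]$.
\end{proof}

The lemma expresses $T_n=\sqrt nU_n/(2\widehat\sigma_n)$ as $\mathcal T(w_n,\y_n)$ for a fixed function $\mathcal T$. For $|\y|\le c/(1+w^2)$ this function is smooth, and
\begin{equation}\label{T}
\mathcal T(w,\y)=w+\sum_iy_i\pi_i(w)+O\{(1+|w|^3)|\y|^2\}.
\end{equation}
The $\pi_i$ are polynomials. Those attached to deterministic coordinates are even: $\pi_0=\pi_3=0$, $\pi_1=w^2-1$ and $\pi_2=-w^2/2$.

Each $M_n(f)$ is a martingale with second moment $\binom nj\|f\|_2^2$. For $j\ge1$, $\E_n(\Delta M_n)^2$ is the squared norm of an $L^2$-valued martingale and has mean $\binom n{j-1}\|f\|_2^2$. Doob's inequality and $\Gamma\le m$ now give, for $L\ge m$,
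\begin{equation}\label{max}
\E\max_{L\le n\le2L}|\y_n|^2\le\frac{C\Gamma}L,\qquad
\E\max_{L\le n\le2L}\E_n|\Delta\y_n|^2\le\frac{C\Gamma}{L^2}.
\end{equation}
They also give, for a stopping time $\nu\in[m,2m]$ and $L\le m$,
\begin{equation}\label{window}
\E\max_{j\le L}|\y_{\nu+j}-\y_\nu|^2\le C\Gamma L/m^2 .
\end{equation}
Moreover, each coordinate satisfies
\begin{equation}\label{cond}
\|\E_n\Delta y_i+\gamma_iy_i/n\|_2\le C\Gamma n^{-2},\qquad
\|\E_n(g_{n+1}\Delta y_i)\|_2\le C\Gamma n^{-3/2}.
\end{equation}
For a main coordinate, the first bound follows by expanding $(n+1)^{-\gamma_i}$, and the second conditional expectation is zero by orthogonality. For a remainder coordinate, the norms of $y_i$, $\Delta y_i$ and $\E_n\Delta y_i$ are at most $C\Gamma n^{-1}$, $C\Gamma n^{-3/2}$ and $C\Gamma n^{-2}$.

\subsection{Correcting the mixture martingale}

Let $\LL=\partial_s+\frac12\partial_w^2-\frac12w\partial_w$, the space-time generator of $e^{-s/2}W(e^s)$. Call a function \emph{tame} if its derivatives of orders $0$ to $4$ are bounded by $Q$. For $0\le\delta\le1$, define the strip
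\[
D_\delta=\big\{(s,w):s\ge0,\ \big|w-\tfrac12\delta e^{-s/2}\{1+b(s)^2\}\big|\le b(s)\big\}.
\]
Only $D_0$ is needed in this section. The other strips are used for the lower bound.

\begin{lemma}\label{lem:pde}
Let $\gamma>0$, and let $f,\psi$ be smooth on $D_\delta$ with each derivative polynomially bounded in $s$. Consider the problem $(\LL-\gamma)v=f$ in $D_\delta$, with $v=\psi$ on the two boundary curves. Its Feynman--Kac solution has a tame extension to $[0,\infty)\times\mathbb R$ that vanishes when $w$ is at distance at least $1$ from the strip. The same holds for the probability of ever leaving $D_\delta$, which corresponds to $\gamma=0$, $f=0$ and $\psi=1$. The bounds are uniform in $\delta$.
\end{lemma}

\begin{proof}
The Feynman--Kac formula gives $|v|\le Q$. Near a boundary curve, subtract that curve from $w$. This flattens the boundary, preserves the leading term $\frac12\partial_w^2$, and leaves coefficients with polynomially bounded derivatives. Rescale cylinders of spatial radius $r=c(1+s)^{-C}$ and time range $[s,s+r^2]$ to unit size. The finitely many derivatives of the coefficients that are needed become uniformly bounded. The local Schauder estimates \cite[Chapter~IV, \S10]{LSU} bound the derivatives of $v$ on a smaller cylinder, up to the lateral boundary, by $\sup|v|$ and the norms of the data. Undoing the scaling costs a power of $1/r$. To extend $v$, reflect it across each curve so that four derivatives match, and multiply by a cutoff.
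\end{proof}

Let $\chi$ be smooth and nondecreasing, with $\chi(t)=e^{t/2}$ for $t\le1$ and $\chi$ constant on $[2,\infty)$. Then $u(s,w)=\chi(w^2-b(s)^2)$ is tame, and $\LL u=0$ wherever $w^2\le b(s)^2+1$. This is the mixture martingale, capped above the boundary. By Lemma~\ref{lem:pde}, choose tame functions $v_0,\dots,v_9$ with
\begin{equation}\label{corr}
(\LL-\gamma_i)v_i=-\tfrac16\1\{i=0\}\,\partial_w^3u\ \text{ in }D_0,\qquad
v_i=\pi_i\,\partial_wu\ \text{ for }w=\pm b(s).
\end{equation}
For $i\le3$ the data are odd in $w$, so $v_i$ is odd on $D_0$. The corrected process is
\[
\Psi_n=u(s_n,w_n)+\sum_iy_i\,v_i(s_n,w_n).
\]

\subsection{The first monitoring time}

Let $F(w)=\min\{1,e^{(w^2-a^2)/2}\}$ and $V_i(w)=v_i(0,w)\1\{|w|\le a\}$. Note that $\E F(Z)=\alpha$.

\begin{lemma}\label{lem:start}
Let $w=w_m$ and $\y=\y_m$. For any constant $C_1$ depending only on $\alpha$,
\[
\E\big[|\y|;\,\big||w|-a\big|\le C_1|\y|\big]+|\E F(w)-\alpha|+\sum_i|\E\{y_iV_i(w)\}|\le C\Gamma/m .
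\]
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{\beta/m}$, and split the sample into four blocks of size at least $m/5$. Each summand of $\y$ involves at most three observations and so misses a block. Hence $\y=\sum_{l=1}^4\y^{(l)}$, where $\y^{(l)}$ does not involve block $l$. By orthogonality, $\E|\y^{(l)}|^2\le C\Gamma/m$. Given three blocks, the Berry--Esseen theorem bounds the probability that $w$ lies in an interval of length $r$ by $C(r+\eta)$. Since $|\y|\le4\max_l|\y^{(l)}|$, we obtain, for all $z\in\mathbb R$ and $r\ge0$,
\begin{equation}\label{conc}
\E\big[|\y|;\,|w-z|\le r+C_1|\y|\big]\le C\big(r\sqrt{\Gamma/m}+\Gamma/m\big).
\end{equation}
This bounds the first term.

Let $\xi$ be a fixed symmetric random variable with finite variance and with characteristic function supported in $[-1/4,1/4]$. Write $f_\eta(x)=\E f(x+\eta\xi)$. The distributional derivatives $F''$ and $V_i'$ are finite measures, and
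\begin{align*}
|F_\eta-F|(x)&\le\int\E\big[\eta|\xi|;\,|x-z|\le\eta|\xi|\big]\,|F''|(dz),\\
|V_{i,\eta}-V_i|(x)&\le\int\PP(|x-z|\le\eta|\xi|)\,|V_i'|(dz).
\end{align*}
By the interval bound and \eqref{conc}, this smoothing changes $\E F(w)$, $\E F(Z)$ and $\E\{y_iV_i(w)\}$ by at most $C\Gamma/m$. The functions $F-1$ and $V_i$ have bounded Fourier transforms. It thus suffices to estimate characteristic functions for $|t|\le1/(4\eta)$.

Let $\varphi=\E e^{itg/\sqrt m}$. In this range, Taylor's formula gives $\varphi^m=e^{-t^2/2+\zeta}$, where $|\zeta|\le\min(t^2/4,C\eta|t|^3)$ and $|\operatorname{Re}\zeta|\le C\eta^2t^4$. Therefore
\[
|\operatorname{Re}\varphi^m-e^{-t^2/2}|\le C\eta^2(t^4+t^6)e^{-t^2/4}.
\]
Because $F$ is even, Fourier inversion gives $|\E F(w)-\alpha|\le C\Gamma/m$.

For a main coordinate with $j\in\{1,2\}$, orthogonality lets us replace each factor $e^{itg/\sqrt m}$ attached to a variable of $f$ by $e^{itg/\sqrt m}-1-itg/\sqrt m$. The latter has $L^2$ norm at most $t^2\sqrt\beta/m$. Hence
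\[
|\E(y_ie^{itw})|\le m^{(j-1)/2}\|f\|_2\,(t^2\sqrt\beta/m)^j\,|\varphi|^{m-j}\le C(\Gamma/m)\,t^{2j}e^{-t^2/8},
\]
and Fourier inversion handles $i=4,5,6$. For $i\le3$, $V_i$ is odd and of bounded variation, so $|\E V_i(w)|\le C\eta$ by the Berry--Esseen theorem, while $|y_i|\le C\sqrt{\Gamma/m}$. For $i\ge7$, $\E|y_i|\le C\Gamma/m$.
\end{proof}

\subsection{Optional stopping}

Let $\epsilon(s)=c_0(1+s)^{-C_0}$, with $c_0$ small and $C_0$ large, depending only on $\alpha$. Let $\tau$ be the first $n\ge m$ at which
\[
|\y_n|>\epsilon(s_n),\qquad\text{or}\qquad|w_n|>b(s_n)+1,\qquad\text{or}\qquad|T_n|>b(s_n).
\]
When the first two conditions fail, \eqref{T} applies and $\widehat\sigma_n>0$. Hence $p_m\le\PP(\tau<\infty)$. Set $\Omega=1$ if one of the first two conditions holds at $\tau$, and $\Omega=\min\{1,|T_\tau|-b(s_\tau)\}$ otherwise. The mean overshoot is $\mathcal G=\E[\Omega;\,m<\tau<\infty]$.

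\begin{proposition}\label{prop:ville}
We have $p_m\le\alpha-c\,\mathcal G+C\Gamma/m$.
\end{proposition}

\begin{proof}
\emph{Drift.} Let $f$ be tame and $|w_n|\le Q$. Since $w_{n+1}=w_n\sqrt{n/(n+1)}+g_{n+1}/\sqrt{n+1}$, Taylor's formula gives
\begin{equation}\label{taylor}
\E_n\Delta f(s_n,w_n)=\frac1n\Big(\LL f+\frac{y_0}6\partial_w^3f\Big)+O(Q\beta/n^2).
\end{equation}
It also gives $\Delta f=g_{n+1}\partial_wf/\sqrt{n+1}+O\{Q(1+g_{n+1}^2)/n\}$. Apply these formulas to $u$ and to $\Delta(y_iv_i)=y_i\Delta v_i+v_i\Delta y_i+\Delta y_i\Delta v_i$. By \eqref{max}, \eqref{cond} and the Cauchy--Schwarz inequality, on $\{\tau>n\}$,
\[
\E_n\Delta\Psi_n=\frac1n\Big\{\LL u+\frac{y_0}6\partial_w^3u+\sum_iy_i(\LL-\gamma_i)v_i\Big\}+r_n,
\]
where $\E[|r_n|;\tau>n]\le Q\Gamma/n^2$. On this event, \eqref{T} gives $|w_n|\le b(s_n)+Q|\y_n|$. The choice of $\epsilon$ then ensures that $\LL u=0$. By \eqref{corr}, the total coefficient of each $y_i$ in braces vanishes on $D_0$, and it is $Q$-Lipschitz in $w$. The expression in braces is thus $O(Q|\y_n|^2)$, and
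\begin{equation}\label{drift}
\sum_{n\ge m}\E\big[|\E_n\Delta\Psi_n|;\,\tau>n\big]\le\sum_{n\ge m}Q\Gamma/n^2\le C\Gamma/m .
\end{equation}

\emph{Value at $\tau$.} We claim that
\begin{equation}\label{exit}
\Psi_\tau\ge1+c\,\Omega-Q|\y_\tau|^2 .
\end{equation}
If $|\y_\tau|>\epsilon$, this follows from $\Psi_\tau\ge-Q|\y_\tau|$ after enlarging $Q$. If $|w_\tau|>b+1$, then $\Psi_\tau=u\ge e^{1/2}$. In the remaining case, \eqref{T} gives
\[
\Psi_\tau=u(s_\tau,T_\tau)+\sum_iy_i\,(v_i-\pi_i\partial_wu)(s_\tau,w_\tau)+O(Q|\y_\tau|^2).
\]
The first term is at least $1+\frac12\min(1,2a)\,\Omega$. By the boundary condition in \eqref{corr}, the sum is at most $Q|\y_\tau|\,\big||w_\tau|-b\big|\le Q|\y_\tau|(\Omega+|\y_\tau|)$ in absolute value. This $Q$ does not depend on $\epsilon$, so a small enough $\epsilon$ gives \eqref{exit}.

\emph{Value at $m$.} Let $I=\1\{\tau=m\}+\Psi_m\1\{\tau>m\}$, and let $I'=F(w_m)+\sum_iy_iV_i(w_m)$. If $|\y_m|>c_0$, then $|I-I'|\le C|\y_m|^2$. Otherwise $I=I'$ unless $\big||w_m|-a\big|\le C|\y_m|$, in which case both equal $1+O(|\y_m|)$. Lemma~\ref{lem:start} therefore gives $\E I\le\alpha+C\Gamma/m$.

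Summing \eqref{max} over dyadic blocks gives $\E\sup_{n\ge m}Q|\y_n|^2\le C\Gamma/m$. Also $\Psi_n\ge-Q|\y_n|$, and $\E Q|\y_n|\to0$ as $n\to\infty$. Stop $\Psi$ at $\tau\wedge n$, use \eqref{drift} and \eqref{exit}, and let $n\to\infty$. This yields $\PP(\tau<\infty)+c\,\mathcal G\le\E I+C\Gamma/m$.
\end{proof}

\subsection{The overshoot}

A lattice walk can cross a suitably placed line with almost no overshoot. The next proof shows that it cannot do so for two lines whose slopes are well separated. The curved boundary supplies two such slopes.

\begin{proposition}\label{prop:over}
There is $c_1>0$, depending only on $\alpha$, such that $\mathcal G\ge c_1\kappa/\sqrt m$ whenever $\Gamma\le c_1\kappa\sqrt m$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of kernels, laws and starting times along which $\Gamma=o(\kappa\sqrt m)$ and $\sqrt m\,\mathcal G=o(\kappa)$. All limits below refer to this sequence. Put $x=z_*/10$ and $N=x\sqrt m$. By \eqref{kappa}, $x\ge0.4\kappa\ge1/40$, and
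\begin{equation}\label{scales}
x^2=o(N),\qquad N=o(m),\qquad\Gamma=o(N),\qquad\Gamma N/m=o(x^2).
\end{equation}
Let $B(t)=\sqrt t\,b(\log(t/m))$, and let $J_n=B(n)-\sqrt n\,T_n$ be the distance to the upper boundary. The function $t\mapsto\sqrt m\,B'(mt)$ is positive, strictly decreasing and independent of $m$. Also $|B''|\le Cm^{-3/2}$ on $[m,2m]$. By \eqref{T} and \eqref{max},
\begin{equation}\label{global}
\max_{m\le n\le2m}|\sqrt n\,T_n-S_n|=O_P(\sqrt\Gamma)=o_P(\sqrt N).
\end{equation}

\emph{Step 1: approaching the boundary.} For $r\in\{1,3\}$, let $\nu_r$ be the first $n\ge m$ with $S_n>B(n)-r\sqrt N$. Let $z_0$ be any fixed positive multiple of $\sqrt N$. From within distance $z\in[z_0,\sqrt m]$ of this curve, the walk crosses it in $\lceil z^2\rceil$ steps with probability at least $c$, by the Berry--Esseen theorem. The expected time spent within distance $z$ before $\nu_r\wedge2m$ is therefore at most $Cz^2$. This bound is trivial for $z>\sqrt m$. Since $\PP(g>z)\le\beta z^{-4}$, summing over $z=2^iz_0$ shows that a first crossing in $(m,2m]$ with excess above $z_0$ has probability at most $C\beta/z_0^2\to0$.

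Together with \eqref{global} and the invariance principle, this shows that the events
\[
A_1=\{\nu_1<\tau,\ 1.6<\nu_1/m<1.8\},\qquad A_3=\{\nu_3<\tau,\ 1.2<\nu_3/m<1.4\}
\]
have probabilities bounded away from zero, and that $J_{\nu_r}=\{r+o_P(1)\}\sqrt N$ on $A_r$.

\emph{Step 2: reduction to straight lines.} Let $\nu=\nu_r$. On $A_r$, for each fixed $R$ and uniformly in $j\le RN$,
\begin{equation}\label{local}
J_{\nu+j}=J_\nu+jB'(\nu)-(S_{\nu+j}-S_\nu)+o_P(x).
\end{equation}
Indeed, the curvature of $B$ contributes $O(N^2m^{-3/2})=o(x)$. For bounded $w$ and small $\y$, the function $\mathcal T-w$ and its $w$-derivative are $O(|\y|)$, and its $\y$-gradient is bounded. By \eqref{max} and \eqref{window}, $\sqrt nT_n-S_n$ therefore varies over the window by $O_P(\sqrt{\Gamma N/m})=o_P(x)$.

For $d,\mu>0$, let $t(d,\mu)$ be the first $j$ with $S_j>d+j\mu$. Let $\omega(d,\mu)$ be the excess at that time, with $\omega=\infty$ if there is no crossing. Put $\psi(d,\mu)=\E\min\{1,\omega(d,\mu)/x\}$. Then
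\begin{equation}\label{mono}
\psi(d',\mu)\le\psi(d,\mu)+(d-d')/x\qquad(d'\le d).
\end{equation}
If $d\sim r\sqrt N$ and $\mu\le C/\sqrt m$, the invariance principle and \eqref{scales} show that $t(d,\mu)/N$ converges in law to $r^2/Z^2$.

It follows from \eqref{local} that on $A_r$, outside an event of vanishing probability, $\tau=\nu+O_P(N)$ and $\tau$ is a crossing of the upper boundary. Since $\sqrt m\,\mathcal G=o(x)$, we have $-J_\tau=o_P(x)$ there. Let $\zeta\to0$ so slowly that this overshoot and the error in \eqref{local} up to time $\tau$ are below $\zeta x$ with probability tending to one. Put $d_r=J_\nu-\zeta x$ and $\mu_r=B'(\nu)$. On that event, the walk restarted at $\nu$ crosses the line $d_r+j\mu_r$ by time $\tau-\nu$, with excess at most $3\zeta x$. By the strong Markov property, $\E[\psi(d_r,\mu_r);A_r]\to0$.

After removing from $A_r$ an $\mathcal F_{\nu_r}$-measurable set of vanishing probability, we may assume that
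\[
\psi(d_r,\mu_r)\to0\quad\text{and}\quad d_r/\sqrt N\to r\qquad\text{uniformly on }A_r .
\]

\emph{Step 3: comparing the two slopes.} Fix any values of $(d_1,\mu_1)$ on $A_1$ and of $(d_3,\mu_3)$ on $A_3$. Then $\sqrt m(\mu_3-\mu_1)\in[c,C]$, and along a subsequence it has a limit $\varrho$. Run a fresh walk until $t_1=t(d_1,\mu_1)$. Its distance below the line $d_3+j\mu_3$ is then
\[
d_3-d_1+xY,\qquad Y=\{t_1(\mu_3-\mu_1)-\omega(d_1,\mu_1)\}/x .
\]
The variable $Y$ converges in law to $\varrho/Z^2$, which charges every subinterval of $(0,\infty)$. By the strong Markov property and $\psi(d_3,\mu_3)\to0$, we have $\psi(d_3-d_1+xY,\mu_3)\to0$ in probability. Hence the infimum of $\psi(d_3-d_1+xy,\mu_3)$ over $y$ in any fixed subinterval tends to zero. By \eqref{mono}, this function of $y$ tends to zero uniformly on compact subsets of $(0,\infty)$.

Apply this with $y=Y-1/2$ on the event $\{1<Y<2\}$. It gives
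\[
\PP\{\omega(d_3-x/2,\mu_3)\le x/20\}\ge c
\]
for all late terms of the sequence. The bound is uniform on $A_3$, because the values and the subsequence were arbitrary.

On this event the walk reaches a distance between $0.45x$ and $0.5x$ below the line $d_3+j\mu_3$, without having come closer. Let $K=\lceil x^2/32\rceil$. By Kolmogorov's inequality, with probability at least $1/2$ the walk moves by at most $x/4$ during its next $K-1$ steps. The line moves by $o(x)$ in that time. Now let $\mathcal N$ consist of the first $K$ times $n\in[m,\tau\wedge2m)$ with $J_n\le x$, or of all such times if there are fewer. By \eqref{local},
\begin{equation}\label{occ}
\PP(|\mathcal N|=K)\ge c .
\end{equation}

\emph{Step 4: jumping across.} Let $n\in\mathcal N$, and suppose that the first two stopping conditions fail at time $n+1$. On the segment between $(w_n,\y_n)$ and $(w_{n+1},\y_{n+1})$ we have $\partial_w\mathcal T\ge1/2$ and $|\nabla_{\y}\mathcal T|\le C$, provided $c_0$ is small. If $g_{n+1}>10x$, then
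\begin{align*}
\sqrt m\,\{T_{n+1}-b(s_{n+1})\}&\ge g_{n+1}/3-2x-C\sqrt m\,|\Delta\y_n|\\
&\ge(g_{n+1}-10x)/3-Cm|\Delta\y_n|^2/x .
\end{align*}
If one of those two conditions holds, then $\tau=n+1$ and $\Omega=1$. So for every $n\in\mathcal N$,
\[
\sqrt m\,\Omega\,\1\{\tau=n+1\}\ge\tfrac13\min\{(g_{n+1}-10x)_+,\sqrt m\}-Cm|\Delta\y_n|^2/x .
\]
The event $\{n\in\mathcal N\}$ belongs to $\mathcal F_n$, and $K\asymp x^2$. Take expectations, sum over $n$, and use \eqref{sign}, \eqref{max} and \eqref{occ}. This gives
\[
\sqrt m\,\mathcal G\ge c\kappa-Cx^2\beta m^{-3/2}-Cx\Gamma/m .
\]
The last two terms are $o(\kappa)$, since $x=o(\sqrt m)$ and $\Gamma=o(\kappa\sqrt m)$. This contradicts $\sqrt m\,\mathcal G=o(\kappa)$.
\end{proof}

If $\Gamma\le c_1\kappa\sqrt m$, Propositions~\ref{prop:ville} and~\ref{prop:over} give \eqref{upper}. Otherwise $\kappa/\sqrt m<\Gamma/(c_1m)$, and \eqref{upper} follows from Proposition~\ref{prop:ville} with a larger $C$. This proves Theorem~\ref{thm:upper}.\qed

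\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon_i=2X_i-1$ and $\varsigma=\sqrt{1-\vartheta^2}$. Since $|X_i-X_j|=(1-\varepsilon_i\varepsilon_j)/2$, we may use the kernel $\varepsilon\varepsilon'$. Then $\theta=\vartheta^2$, $g=(\varepsilon-\vartheta)/\varsigma$ and $k=(\varsigma/\vartheta)\,g\otimes g$. As $|g|\le\sqrt3$, we get $\kappa\asymp1$ and $\Gamma\asymp\vartheta^{-2}$. Put
\[
\delta=\frac{\varsigma}{\vartheta\sqrt m},\qquad\delta_n=\delta e^{-s_n/2}.
\]
Then $\delta^2\asymp\Gamma/m$ and $m^{-1/2}\le\delta$. The assumption $m\ge C\Gamma$ makes $\delta$ as small as required.

\emph{The acceptance region.} With $\bar\varepsilon=\vartheta+\varsigma w_n/\sqrt n$, direct calculation gives
\[
U_n-\theta=\frac n{n-1}\Big(\bar\varepsilon^2-\vartheta^2-\frac{\varsigma^2}n\Big),\qquad
\widehat\sigma_n=\frac n{n-1}|\bar\varepsilon|\sqrt{1-\bar\varepsilon^2}.
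\]
Also $\sqrt{1-\bar\varepsilon^2}\le\varsigma(1+|w_n|/\sqrt n)$. Write $b=b(s_n)$. If $1+\delta_nw_n>0$, the interval misses $\theta$ as soon as
\begin{equation}\label{miss}
|H(w_n)|>b\,(1+|w_n|/\sqrt n),\qquad H(w)=\frac{w+\delta_n(w^2-1)/2}{1+\delta_nw}.
\end{equation}
On $\{1+\delta_nw>0\}$ we have $H'\ge1/2$, and $H(w)=\pm b$ exactly at
\[
w=\pm b+\frac{\sqrt{1+\delta_n^2(1+b^2)}-1}{\delta_n}=\pm b+\tfrac12\delta_n(1+b^2)+O(Q\delta_n^3).
\]
Consequently \eqref{miss} holds whenever $1+\delta_nw_n>0$ and $w_n$ is farther than $\rho_n=C(1+b^4)(n^{-1/2}+\delta_n^3)$ from the section of $D_\delta$ at time $s_n$.

Let $\tau'$ be the first $n\ge m$ at which that distance exceeds $\rho_n$. The steps of the walk are bounded. So if $m<\tau'<\infty$, then $|w_{\tau'}|\le b+2$ and $1+\delta_{\tau'}w_{\tau'}>0$. At time $m$, $\PP(1+\delta w_m\le0)\le C\delta^4$. Hence
\begin{equation}\label{low1}
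p_m\ge\PP(\tau'<\infty)-C\delta^4 .
\end{equation}

\emph{Comparison with Brownian motion.} Let $u^*$ be the tame extension, from Lemma~\ref{lem:pde}, of the probability of leaving $D_\delta$. Let $p^*$ be the probability that $e^{-s/2}W(e^s)$ lies outside $D_\delta$ for some $s\ge0$. Put $\rho=m^{-1/2}+\delta^3$. We apply optional stopping to $u^*(s_n,w_n)$, using four estimates.

First, $|\LL u^*|\le Q\rho_n$ before $\tau'$, so by \eqref{taylor} the total drift is $O(\rho)$. Second, $u^*\le1+C\rho$ at time $\tau'>m$. Third, the initial value $\1\{\tau'=m\}+u^*(0,w_m)\1\{\tau'>m\}$ is within $C\rho$ of the Brownian exit probability from $(0,w_m)$. That probability has bounded variation in $w_m$, so the Berry--Esseen theorem gives the initial value mean $p^*+O(\rho)$. Fourth, for large $s$ the strip contains $\{w^2\le b(s)^2-1\}$. On this set, $u^*(s,w)\le e^{(w^2-b(s)^2+1)/2}$ by the maximal inequality for nonnegative local martingales. Since $w_n$ is tight and $u^*$ is bounded before $\tau'$, it follows that $\E[u^*(s_n,w_n);\tau'>n]\to0$. Together these give
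\begin{equation}\label{low2}
\PP(\tau'<\infty)\ge p^*-C(m^{-1/2}+\delta^3).
\end{equation}

\emph{The cost of the translation.} Let $f(t)=(1+a^2+\log t)/2$ for $t\ge1$, and $f(t)=tf(1)$ for $t\le1$. Then $v=\int_0^\infty f'(t)^2\,dt$ is finite. Let $\xi=\int_0^\infty f'\,dW$. Let $\mathcal A$ be the set of paths bounded in absolute value by $\sqrt t\,b(\log t)$ for all $t\ge1$. This set is symmetric and convex. By the Cameron--Martin formula and \eqref{RS},
\begin{align*}
1-p^*&=\PP(W-\delta f\in\mathcal A)=e^{-\delta^2v/2}\,\E[\cosh(\delta\xi);\,W\in\mathcal A]\\
&=1-\alpha+\tfrac12\delta^2\operatorname{Cov}(\xi^2,\1\{W\in\mathcal A\})+O(\delta^4).
\end{align*}
Given $\xi=z$, the path $W$ is a centered Gaussian process translated by $zf/v$. By Anderson's theorem \cite{And}, $\PP(W\in\mathcal A\mid\xi=z)$ is even and nonincreasing in $|z|$. It is not constant: its mean is $1-\alpha$, and it tends to zero as $|z|\to\infty$ because $f(1)\ne0$. The covariance is therefore strictly negative, and it depends only on $\alpha$. Thus $p^*\ge\alpha+c\delta^2$ for small $\delta$. With \eqref{low1} and \eqref{low2}, this gives $p_m\ge\alpha+c\delta^2-C/\sqrt m$.
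\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound in (i) follows from Theorem~\ref{thm:upper} and $\kappa\ge1/16$. In (ii),
\[
\beta=12\int_0^{K_1}z^2\,\E(|g|-z)_+\,dz\le12K_1\kappa .
\]
Hence $\Gamma/\kappa\le12K_1+16K_2^2$, and Theorem~\ref{thm:upper} applies again.

For the lower bounds, every class contains the mean of a fair coin, and $m_0\ge2$ always. So it suffices to treat large values of each parameter. The coin of Theorem~\ref{thm:lower} has $\Gamma\asymp\vartheta^{-2}$, $\|g\|_\infty\le\sqrt3$, $\|k\|_\infty\le3/\vartheta$ and $m_0\ge c\vartheta^{-4}$. This gives the lower bounds $c\Gamma_0^2$ and $cK_2^4$.

Finally, take $h(x,y)=(x+y)/2$ and Bernoulli data with success probability $q=1/(1+K_1^2)$. Then $k=0$ and $\|g\|_\infty=K_1$. With probability $(1-q)^m$ the first interval is $\{0\}$, which misses $\theta=q$. This probability exceeds $\alpha$ when $m<K_1^2\log(1/\alpha)$. Hence $m_0\ge cK_1^2$.
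\end{proof}

\end{document}
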